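\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\tb}{\overline{\theta}}
\newcommand{\kb}{\overline{\kappa}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\D}{\mathcal{D}}

\title{A short proof that mean teacher follows natural gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean teacher algorithm trains a model while penalizing its divergence from a moving average of its own weights. \citet{klochkov} showed that, when the loss has a small weight $\alpha$, the algorithm with momentum stays within $O(\alpha\log(1/\alpha))$ of a damped natural gradient descent (NGD). We give a short, self-contained proof of this theorem. It rests on one inequality: a weighted sum of error norms grows by a factor of at most $1+O(\gamma)$ per iteration, where $\gamma$ is the NGD step size. The inequality holds from the first iteration, so there is no burn-in phase to analyze. This also improves the bound to $O(\alpha)$, uniformly over all small learning rates.
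\end{abstract}

\section{Introduction}

Natural gradient descent \citep{amari} favors updates that change the predictions of a model as little as possible. This is attractive in unlearning, where selected data must be forgotten while other abilities are kept. However, every step involves the inverse of a very large matrix. \citet{klochkov} showed that the mean teacher algorithm of \citet{tarvainen}, which uses gradients only, performs this inversion implicitly.

The only proof of this theorem known to us is the original one. It views the gap between student and teacher as an iterative solver for a linear system, and it has five parts. An eigenvalue computation handles the momentum method with a fixed matrix. An induction gives a priori bounds on the gap. The solver is then shown to converge during a burn-in of order $\eta^{-1}\log(1/\alpha)$ steps, where $\eta$ is the learning rate. A second induction shows that it remains accurate afterwards. Finally, a Gr\"onwall argument compares the two trajectories.

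We show that the Gr\"onwall argument is enough on its own, if it is applied to the right quantity. We never prove that the solver converges. Its error pushes the teacher away from the NGD trajectory, but the same error decays at a rate proportional to this push. In a suitably weighted sum of errors, the decay pays for the push. The sum starts at size $O(\alpha)$, and one induction keeps it there.

Several ingredients come from earlier work. The recursion for the gap is due to \citet{klochkov}, and we rederive it. \citet{zhangba} study a related recursion for policy gradients under a locally quadratic model. To handle momentum, we shift the iterate by a multiple of its last increment, as in \citet[proof of Theorem~1]{ghadimi}. Adding slow and fast errors with suitable weights is the composite Lyapunov function technique of singular perturbation theory \citep{saberi}, where first-order error bounds are classical in continuous time \citep[Section~4.1.1]{berglund}. The closest discrete result we know is \citet[Proposition~4]{ollivier}, a first-order bound for a similar approximation of NGD. It treats an exactly linear fast recursion without momentum, and its proof differentiates the inverse of the preconditioner. The theorem considered here includes momentum and a nonlinear divergence, and our proof uses no smoothness of the preconditioner itself.

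\section{Set-up and description of the algorithm}

We are given a differentiable loss $L(\theta)$ and a divergence $\D(\theta,\theta')$ that is differentiable in $\theta$. Near the diagonal, $\nabla_\theta\D(\theta,\theta')$ is approximately $H(\theta)(\theta-\theta')$ for a symmetric matrix $H(\theta)$. The main example is the Kullback--Leibler divergence between the predictions of two models, for which $H$ is the Fisher information matrix. We write $H_\lambda(\theta)=H(\theta)+\lambda I$.

The algorithm has a learning rate $\eta>0$, a loss weight $\alpha>0$, a contraction parameter $\kappa>0$, a damping parameter $\lambda\ge0$ and a momentum $\mu\in[0,1)$. The student $\theta_t$ and the teacher $\theta_t'$ start at rest from the same point, $\theta_{-1}=\theta'_{-1}=\theta'_0=\theta_0$. For $t\ge0$, they are updated by
\begin{align}
\theta_{t+1}&=\theta_t-\eta\left[\alpha\nabla L(\theta_t)+\nabla_\theta\D(\theta_t,\theta_t')+\lambda(\theta_t-\theta_t')\right]+\mu(\theta_t-\theta_{t-1}),\label{student}\\
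\theta'_{t+1}&=(1-\eta\kappa)\theta'_t+\eta\kappa\,\theta_{t+1}.\label{teacher}
\end{align}
This is Algorithm~1 of \citet{klochkov}.

\section{Mean teacher as an approximation of natural gradient descent}

The step size, damping and direction of the corresponding NGD are given by
\[
\kb:=\frac{\kappa}{1-\eta\kappa},\qquad
\gamma:=\kb\eta\alpha,\qquad
\lb:=\lambda+(1-\mu)\kb,\qquad
N(\theta):=H_{\lb}(\theta)^{-1}\nabla L(\theta).
\]

\begin{theorem}\label{main}
Let $K\ge1$ and $\tau>0$, and let $\tb_t$ be any sequence with
\begin{equation}\label{ngd}
\tb_{t+1}=\tb_t-\gamma N(\tb_t)+\xi_t,\qquad \|\xi_t\|\le K\gamma^2,\qquad \tb_0=\theta_0 .
\end{equation}
Assume that 1) $\eta\le\eta_0$ and $\alpha\le\alpha_0$, 2) $T\gamma\le\tau$, 3) $H(\theta)$ is symmetric positive semidefinite, 4) the regularity bounds of Condition~\ref{reg} in the appendix hold with constant $K$. Then the iterates \eqref{student}--\eqref{teacher} satisfy
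\[
\max_{t\le T}\|\theta_t-\tb_t\|\le C_0\,\alpha .
\]
The positive constants $\eta_0,\alpha_0,C_0$ depend only on $K,\kappa,\mu,\tau$.
\end{theorem}

Exact NGD is the case $\xi_t=0$. No relation between $\eta$ and $\alpha$ is required. The order in $\alpha$ cannot be improved, since for exact NGD the first step already gives
\[
\theta_1-\tb_1=-\alpha\eta\left(I-\kb H_{\lb}(\theta_0)^{-1}\right)\nabla L(\theta_0),
\]
which is linear in $\alpha$. Appendix~\ref{proof} contains the whole proof.

\subsection*{Relation to the original statement}

Theorem~\ref{main} gives Theorem~3.1 of \citet{klochkov} with the logarithm removed. The printed statement of that theorem differs from its proof in two places, both apparently misprints.
\begin{enumerate}
\item \emph{Lipschitz condition.} One regularity bound is printed with $\nabla L(\theta)$ in place of $\nabla L(\theta')$. The original proof uses it to mean that $N$ is Lipschitz, and we read it in the same way. Under the literal reading, the claim is false.
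\item \emph{Delayed gradient.} The displayed NGD update contains $\nabla L(\tb_{t-1})$, whereas the proof treats $\nabla L(\tb_t)$. The term $\xi_t$ lets us cover both. For the delayed version we use that $\nabla L$ is Lipschitz, which the original proof uses as well.
\end{enumerate}
Appendix~\ref{variants} gives the details. It plays no role in the proof of Theorem~\ref{main}.

\appendix

\section{Proof of Theorem~\ref{main}}\label{proof}

We first rewrite the algorithm in terms of its errors. We then derive two inequalities, each with a negative term that absorbs the main positive term of the other, and add them. The regularity assumptions are as follows.

\begin{condition}\label{reg}
For all $\theta,\theta'$,
\begin{gather*}
\|H_{\lb}(\theta)\|\le K,\qquad \|N(\theta)\|\le K,\qquad \|N(\theta)-N(\theta')\|\le K\|\theta-\theta'\|,\\
\|\nabla_\theta\D(\theta,\theta')-H(\theta)(\theta-\theta')\|\le K\|\theta-\theta'\|^2 .
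\end{gather*}
\end{condition}

\paragraph{Notation.}
We use the Euclidean norm and its operator norm. Constants in $O(\cdot)$ depend only on $K,\kappa,\mu$. Put
\[
A_t:=H_{\lb}(\theta_t),\qquad a:=(1-\mu)\kappa,\qquad
h:=\frac{\eta}{1-\mu+\eta\kb},\qquad c:=\frac{\mu}{1-\mu+\eta\kb}.
\]
Take $\alpha\le1$, and $\eta$ so small that $\eta\kappa\le1/2$ and $hK\le1$. Then $\eta\kb\le1$, $c=O(1)$, $\eta/2\le h\le\eta/(1-\mu)$, and
\[
aI\preceq A_t\preceq KI,\qquad \|I-hA_t\|\le1-ah,\qquad ah\alpha\le\gamma\le4\kappa h\alpha .
\]
Define the gap, its increment, the error of the gap and the error of the teacher by
\[
u_t:=\theta_t-\theta'_t,\qquad d_t:=u_t-u_{t-1},\qquad
e_t:=u_t+\alpha N(\tb_t),\qquad x_t:=\theta'_{t-1}-\tb_t .
\]
Note that $u_0=d_0=x_0=0$ and $\|u_t\|\le\|e_t\|+K\alpha$. All second-order terms will be bounded in terms of
\[
R_t:=\alpha^2+\alpha\|x_t\|+\|e_t\|^2 .
\]

\paragraph{Stage 1: recursions for the errors.}
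The teacher update \eqref{teacher} says that $\theta'_t-\theta'_{t-1}=\eta\kb u_t$. Together with \eqref{ngd}, this gives
\begin{equation}\label{xrec}
x_{t+1}=x_t+\eta\kb e_t-\xi_t,\qquad \theta_t-\tb_t=x_t+(1+\eta\kb)u_t .
\end{equation}
It also gives $\theta_t-\theta_{t-1}=d_t+\eta\kb u_t$. Substitute this into \eqref{student} at times $t$ and $t+1$, and use $u_{t+1}=u_t+d_{t+1}$, to get
\[
(1+\eta\kb)d_{t+1}=\mu d_t-\eta\left[\alpha\nabla L(\theta_t)+\nabla_\theta\D(\theta_t,\theta'_t)+\lb u_t\right].
\]
By Condition~\ref{reg} and the second identity in \eqref{xrec}, the bracket equals
\[
A_t\big(u_t+\alpha N(\theta_t)\big)+O(\|u_t\|^2)
=A_te_t+O\big(\alpha\|\theta_t-\tb_t\|+\|u_t\|^2\big)
=A_te_t+O(R_t).
\]
Dividing the recursion by $1-\mu+\eta\kb$, we arrive at
\begin{equation}\label{drec}
(1+c)d_{t+1}=c\,d_t-hA_te_t+O(hR_t).
\end{equation}

\paragraph{Stage 2: two inequalities.}
Let $P_t:=\alpha+\|x_t\|+(1+c)\|d_t\|$. Since $\xi_t=O(h\alpha^2)$, the triangle inequality in \eqref{xrec} and \eqref{drec} gives, for a constant $C=C(K,\kappa,\mu)\ge a$,
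\begin{equation}\label{first}
P_{t+1}\le P_t-\|d_t\|+Ch\big(\|e_t\|+R_t\big).
\end{equation}
Next, let $y_t:=e_t+c\,d_t$. Since $N$ is Lipschitz and $\tb_{t+1}-\tb_t=O(\gamma)$, we have $e_{t+1}=e_t+d_{t+1}+O(h\alpha^2)$. Hence, by \eqref{drec},
\[
y_{t+1}=y_t-hA_te_t+O(hR_t)=(I-hA_t)y_t+hcA_td_t+O(hR_t).
\]
Now use $\|I-hA_t\|\le1-ah$ and $\|y_t\|\ge\|e_t\|-c\|d_t\|$. After enlarging $C$, we obtain
\begin{equation}\label{second}
\|y_{t+1}\|\le\|y_t\|-ah\|e_t\|+Ch\big(\|d_t\|+R_t\big).
\end{equation}

\paragraph{Stage 3: comparison with NGD.}
Set $M:=(C+1)/a\ge1$, $B:=(M+1)C$ and
\[
V_t:=P_t+M\|y_t\| .
\]
Then $\|e_t\|\le\|y_t\|+c\|d_t\|\le V_t$, and so $R_t\le(\alpha+\|e_t\|)V_t$. Take $\eta$ so small that $Bh\le1$, and add $M$ times \eqref{second} to \eqref{first}. The coefficient of $\|d_t\|$ is $MCh-1\le0$, and that of $\|e_t\|$ is $(C-Ma)h=-h$. Therefore
\begin{equation}\label{key}
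V_{t+1}\le V_t-h\|e_t\|+BhR_t\le(1+Bh\alpha)V_t-h(1-BV_t)\|e_t\| .
\end{equation}
We have $V_0\le(1+MK)\alpha$ and $Th\alpha\le\tau/a$. Put $C_1:=(1+MK)\exp(B\tau/a)$ and take $\alpha\le1/(BC_1)$. By induction on $t\le T$,
\[
V_t\le(1+Bh\alpha)^tV_0\le C_1\alpha\le1/B,
\]
because the bound $V_t\le1/B$ allows us to drop the last term of \eqref{key}. Finally, by \eqref{xrec},
\[
\|\theta_t-\tb_t\|\le\|x_t\|+2\big(\|y_t\|+c\|d_t\|+K\alpha\big)\le2KV_t\le2KC_1\alpha .
\]
This proves the theorem with $C_0=2KC_1$. \qed

\section{Details on the original statement}\label{variants}

\paragraph{The Lipschitz condition.}
Three of the four bounds in Condition~\ref{reg} appear unchanged in \citet{klochkov}. In place of the Lipschitz bound on $N$, that paper prints
\begin{equation}\label{printed}
\big\|\big(H_{\lb}(\theta)^{-1}-H_{\lb}(\theta')^{-1}\big)\nabla L(\theta)\big\|\le K\|\theta-\theta'\| .
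\end{equation}
It also imposes the bounds with $\lambda$ in place of $\lb$, which we do not need. Its proof invokes the regularity condition for the Lipschitz continuity of $\nabla L$ and $H$ in Stage~1, and for that of $N$ afterwards. Since $aI\preceq H_{\lb}\preceq KI$ and
\[
N(\theta)-N(\theta')=\big(H_{\lb}(\theta)^{-1}-H_{\lb}(\theta')^{-1}\big)\nabla L(\theta)+H_{\lb}(\theta')^{-1}\big(\nabla L(\theta)-\nabla L(\theta')\big),
\]
under \eqref{printed} the map $N$ is Lipschitz if and only if $\nabla L$ is. Thus Theorem~\ref{main} applies whether one corrects the misprint, or keeps \eqref{printed} and takes $\nabla L$ to be Lipschitz.

\paragraph{The delayed gradient.}
Suppose that $\nabla L$ is $K$-Lipschitz and that
\[
\tb_{t+1}=\tb_t-\gamma H_{\lb}(\tb_t)^{-1}\nabla L(\tb_{t-1}),\qquad \tb_{-1}=\tb_0=\theta_0 .
\]
As $\|\nabla L\|=\|H_{\lb}N\|\le K^2$, every step has length at most $\gamma K^2/a$. The sequence therefore has the form \eqref{ngd} with
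\[
\|\xi_t\|=\gamma\big\|H_{\lb}(\tb_t)^{-1}\big(\nabla L(\tb_t)-\nabla L(\tb_{t-1})\big)\big\|\le K^3\gamma^2/a^2 ,
\]
and Theorem~\ref{main} applies after enlarging $K$.

\paragraph{The printed bound alone is not enough.}
In dimension one, take $\D(\theta,\theta')=4(\theta-\theta')^2$, $\kappa=1$, $\mu=\lambda=\theta_0=0$, and any fixed $\eta\le1/8$. Put $q:=\kb/(8+\kb)\in(1/9,1/5)$ and $\delta_j:=100^{-2^j}$ for $j\ge0$. Let $f:\mathbb{R}\to[0,1]$ equal $1$, except for continuous dips of radius $\delta_j^2$ that reach $0$ at their centers $q\delta_j$ and $2q\delta_j$. The dips have density zero at the origin, so $L(\theta)=-\int_0^\theta f$ satisfies $L'=-f$ everywhere. Since $H\equiv8$, all the printed bounds hold with $K=10$.

Take $\alpha=\delta_j/\eta$ with $j$ large. Exact NGD stops at $q\delta_j$, and delayed NGD stops at $2q\delta_j$. The student jumps over both points to $\theta_1=\delta_j$, and $f=1$ on $[\delta_j,\sqrt{\delta_j}/10]$. As long as $f(\theta_t)=1$, the recursion $u_{t+1}=(1-\eta)((1-8\eta)u_t+\eta\alpha)$ preserves $u_t\le\alpha/9$. Each student step $\eta(\alpha-8u_t)$ is then at least $\delta_j/9$. Within $1/\gamma$ steps, the distance between the trajectories thus reaches $\sqrt{\eta\alpha}/10-\eta\alpha$, which is not $O(\alpha\log(1/\alpha))$.

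\end{document}
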